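# WHEN MUTUAL INHIBITION IS RANDOM UTILITY: A SHARP THRESHOLD AT LOW UTILITY LEVELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The random mutual inhibition rule of Valdes-Edwards and Valdes-Prieto (2023) was proposed as an alternative to random utility. This paper asks when it is one, that is, when no random ranking generates its choice probabilities on all menus drawn from a finite set.

The answer depends on the level of utility. Take the logistic errors of the original model, with unit scale. Let $N(u)$ be the size of the smallest set of alternatives, with utilities at most $u$, on which the rule is not a random utility model. Then $N(u)=4$ for $u\ge\ln 4$, while $N(u)\sim(3.538\ldots)e^{-2u}$ as $u\to-\infty$.

The low-utility law extends to errors whose upper tail is a power series in $e^{-x}$, under one nondegeneracy condition. When any nonconstant list of utilities is lowered and replicated, random utility fails asymptotically when an explicit index of dispersion crosses the universal constant $1.769\ldots$

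## *1. Introduction*

A neural model of choice adds to economics when it predicts behavior that no population of rational agents could display. Valdes-Edwards and Valdes-Prieto (2023) derive choice probabilities from a noisy mutual inhibition (MI) circuit. They show that these probabilities violate independence of irrelevant alternatives and change when a constant is added to all utilities. They also observe that the logit formula reappears when utilities are very negative.

These findings separate the circuit from logit. They do not separate it from random utility, since most random utility models also violate independence of irrelevant alternatives. This paper asks whether an observer who varies the menu can tell the circuit from an agent with random preferences, and how many alternatives this requires.

With logistic errors and high utilities, four alternatives suffice. At low utility levels $u$, the rule is *exactly* a random utility model on every set of fewer than about $3.538e^{-2u}$ alternatives, and this constant is sharp. Its value is fixed by a contest between a pole and two complex saddle points. The same contest locates the threshold for every replicated nonconstant list of utilities, and for a class of errors that includes the logistic, Laplace and Gumbel laws.

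Section 2 reviews the relevant results on random utility. Section 3 presents the rule and the main theorems. Section 4 applies them to the size and complexity of tests, and to fatigue. Section 5 concludes. Proofs are in the appendices.

## *2. The random utility restrictions to be tested*

Let $X$ be a finite set, and let $P_i(S)$ be the probability of choosing $i$ from a menu $S\subseteq X$. The rule is *rationalizable* on $X$ if there is a random strict ranking of $X$ such that $P_i(S)$ is always the probability that $i$ ranks first in $S$. This is random utility with no assumption of independence or additivity. The property passes to subsets of $X$.

For disjoint $A,B\subseteq X$ and $o\in A$, define the Block–Marschak sum of *order* $|B|$:

$$K(o,A,B)=\sum_{C\subseteq B}(-1)^{|C|}P_o(A\cup C).\qquad(1)$$

A rule is rationalizable if and only if all these sums are nonnegative. Necessity is due to Block and Marschak (1960) and sufficiency to Falmagne (1978).

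In the MI rule, a menu affects each of its members through one number. This is the structure of additive perturbed utility (Fudenberg et al., 2015) and of the marginal distribution model (Natarajan et al., 2009). Ruan et al. (2022) characterize the latter and show that it neither contains nor is contained in random utility.

Related work asks for an *additive* random utility representation on a fixed menu. Hofbauer and Sandholm (2002) rule one out for the logarithmic perturbation with four or more alternatives, and Feng et al. (2015) study the question through the signs of mixed derivatives. The closest sharp result known to us is that the 1.5-entmax rule has such a representation with four alternatives but not with five (arXiv:2612.17151).

Those obstructions involve a bounded number of alternatives. Here the threshold diverges, and sums of unbounded order must be controlled. Closeness to logit does not settle their signs: for each $o$, the $2^{|X|-1}$ sums with $A\cup B=X$ add up to one, so for a rationalizable rule most of them are exponentially small.

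## *3. Random mutual inhibition and random rankings*

### *3.1. The rule*

Each alternative has a mean utility $\bar U_i$. Given a menu $S$, mean firing frequencies and choice probabilities are defined by

$$\bar f_i=E\Big[\bar U_i-\sum_{j\in S,\,j\ne i}\bar f_j+\xi\Big]_+,\qquad P_i(S)=\frac{\bar f_i}{m},\qquad m=\sum_{j\in S}\bar f_j.\qquad(2)$$

This is the model in Section 4.4 of Valdes-Edwards and Valdes-Prieto (2023), where the error $\xi$ is logistic. We choose units so that their $\lambda$ equals one.

Throughout, $\xi$ has mean zero and support unbounded below, and for all large $x$ its tail is a convergent series

$$\Pr(\xi>x)=c_1e^{-x}+c_2e^{-2x}+\cdots,\qquad c_1>0,\qquad \beta\equiv c_1^2+\tfrac12c_2\ne0.\qquad(3)$$

Logistic errors have $\beta=1/2$, Laplace errors have $\beta=1/4$, and centered Gumbel errors have $\beta=3c_1^2/4$. The tail $c(2e^{-x}-e^{-2x})$ with $0<c<1/8$ has $\beta<0$.

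Appendix A shows that (2) has a unique solution. Call $w_i=e^{\bar U_i}$ the *weight* of $i$. For logistic errors the solution satisfies $\bar f_i=-\ln(1-w_ie^{-m})$.

### *3.2. Few alternatives*

**Theorem 1:**

(a) The rule is rationalizable on every set of at most three alternatives.

(b) With logistic errors, it is not rationalizable on four alternatives with weights $4,\delta,\delta,\delta$, for all small $\delta>0$.

(c) With logistic errors, there is a sequence of four-element sets along which a sum (1) tends to $-1/12$.

**Proof:** See Appendix A.

In the example for (c), an alternative faces a stronger rival and is chosen about a third of the time. Either of two entrants, added alone, leaves this share almost unchanged. Added together, they reduce it to about a quarter. Under a random ranking, two entrants cannot take more together than the sum of what they take separately.

### *3.3. Many alternatives of low utility*

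Define the *dispersion* of $X$ by

$$\kappa(X)=\max_{j\in X}\sum_{i\in X}\big[\beta w_i(w_i-w_j)\big]_+.\qquad(4)$$

For logistic errors it equals $\frac12\sum_iw_i(w_i-w_{\min})$.

To define its critical value, put, for $0<\eta<\pi/2$,

$$x_\eta=-1-\eta\cot2\eta,\qquad k_\eta=\frac{\eta\, e^{2x_\eta}}{\sin2\eta}.$$

Both are strictly increasing. The right side of the equation

$$e^{x_\eta}=\Big(2+\frac{\sin2\eta}{\eta}\Big)\cos\eta\qquad(5)$$

is decreasing. The two sides are approximately $1.028$ and $1.082$ at $\eta=1.15$, and $1.082$ and $1.051$ at $\eta=1.16$. So (5) has a unique root $\eta_*$, which lies between these points. Set

$$\kappa_*=k_{\eta_*}=1.769\ldots$$

**Theorem 2:** Fix the error law, $\bar\kappa<\kappa_*$ and $M>0$. There is $\epsilon_0>0$ such that the rule is rationalizable on every finite set $X$ with

$$\epsilon\equiv\max_iw_i\le\epsilon_0,\qquad \epsilon\sum_iw_i\le M,\qquad\kappa(X)\le\bar\kappa.$$

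**Proof:** See Appendix D. Each sum (1) is written as a contour integral.

The constant cannot be improved for any list of utilities.

**Theorem 3:** Let $X_0$ be a finite set whose utilities are not all equal. Add $u$ to each utility and take $n$ copies of each alternative. For all sufficiently negative $u$ there is a least $n=n(u)$ at which rationalizability fails, and

$$n(u)\sim\frac{\kappa_*}{\kappa(X_0)}\,e^{-2u}\qquad\text{as }u\to-\infty.$$

**Proof:** See Appendix D.

The replicated set has dispersion $ne^{2u}\kappa(X_0)$. Thus rationalizability is lost when dispersion reaches $\kappa_*+o(1)$, whatever the list and whatever the error law in (3).

***Remark 1:*** We take (2) as the definition of the rule for any number of alternatives. It describes large pools of noisy neurons that inhibit one another through their mean frequencies. A narrower reading of the logistic model has one neuron per alternative and no ties, so that at most one neuron fires at a time. Neuron $i$ fires with probability $w_ie^{-m}$, so that reading requires $\sum_iw_ie^{-m}\le1$. The example in Theorem 1(b) meets this bound. At low utility levels the bound gives $m\le2$ and $\sum_iw_i\le e^2$, and Theorem 2 then gives rationalizability for any number of alternatives. The failures in Theorem 3 therefore involve simultaneous activity.

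## *4. Three applications*

### *4.1. The size of a test*

Let $N(u)$ be the least size of a set with utilities at most $u$ on which the rule is not rationalizable.

**Theorem 4:** $N(u)$ is finite for every $u$, and

$$\lim_{u\to-\infty}e^{2u}N(u)=\begin{cases}\kappa_*/\beta&\text{if }\beta>0,\\ 4\kappa_*/|\beta|&\text{if }\beta<0.\end{cases}$$

For logistic errors the limit is $2\kappa_*=3.538\ldots$, and $N(u)=4$ for $u\ge\ln4$.

**Proof:** See Appendix D.

The factor of four reflects a change in the most revealing design. If $\beta>0$, it has mostly alternatives of the highest utility and a few much worse ones. If $\beta<0$, it has mostly alternatives of utility $u-\ln2$ and a few better ones.

### *4.2. The complexity of a test*

An observer might use very large menus but examine only sums of small order. At low utility levels this cannot detect a failure.

**Theorem 5:** Let $L(u)$ be the least order of a negative sum (1), over all finite sets with utilities at most $u$. Then $e^uL(u)$ stays between two positive constants as $u\to-\infty$.

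**Proof:** See Appendix D.

### *4.3. Fatigue*

In the original model, exhaustion raises firing thresholds, and these are subtracted from utility. A common rise in thresholds is the shift in Theorem 3. Asymptotically, each further unit multiplies by $e^2$ the number of alternatives on which behavior is exactly rationalizable. For example, with logistic errors and $n$ alternatives at each of the utilities $u$ and $u-\ln2$, rationalizability lasts until $n\sim4\kappa_*e^{-2u}$.

## *5. Concluding remarks*

The level of utility governs whether random mutual inhibition can be distinguished from random utility. With logistic errors and high utilities, the difference can be large and needs only four alternatives. At low levels it needs on the order of $e^{-2u}$ alternatives and an inequality whose order is proportional to $e^{-u}$. Experiments intended to separate the two theories should therefore use high stakes.

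The paper does not determine $N(u)$ at intermediate levels or give a rate of convergence. The case $\beta=0$ and tails outside (3), such as the Gaussian, remain open.

## *Appendix A: The steady state and small sets*

Let $\psi(x)=E[x+\xi]_+$. It increases strictly from $0$ to $\infty$, while $\psi(x)-x=E[-x-\xi]_+$ decreases strictly from $\infty$ to $0$. Hence $\phi(\psi(x)-x)=\psi(x)$ defines a decreasing homeomorphism $\phi$ of $(0,\infty)$.

Equation (2) reads $\bar f_i=\psi(\bar U_i-m+\bar f_i)$, so it is equivalent to

$$\bar f_i=\phi(m-\bar U_i),\qquad m=\sum_{i\in S}\phi(m-\bar U_i).\qquad(A1)$$

The second equation has exactly one root $m>\max(0,\max_i\bar U_i)$.

For very negative $x$, (3) gives $\psi(x)=\sum_rc_re^{rx}/r$. Apply the analytic implicit function theorem to $f=\psi(f-y)$ in the variables $f$ and $p=e^{-y}$. For large $y$ it gives

$$\phi(y)=\chi(e^{-y}),\qquad\chi(p)=c_1p+\beta p^2+O(p^3),\qquad(A2)$$

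with $\chi$ holomorphic near zero.

**Proof of Theorem 1:** (a) By (A1), adding an alternative raises $m$ and lowers every incumbent's probability. So sums of order zero and one are nonnegative. The only remaining sums are

$$K(o,\{o\},\{i,j\})=\big[P_i(\{o,i\})-P_i(X)\big]+\big[P_j(\{o,j\})-P_j(X)\big]\ge0.$$

(b) Let $p_r$ be the probability of a given weak alternative in a menu with the strong one and $r$ weak ones. Then $p_1-2p_2+p_3$ is a sum of order two.

By the implicit function theorem, $p_r=\delta\,\Phi(r\delta,\delta)$ with $\Phi$ smooth near $(0,0)$. Here $\Phi(\theta,0)=g(m)\equiv e^{-m}/m$, where

$$\theta=e^m\big(m+\ln(1-4e^{-m})\big).$$

At $\theta=0$ we have $m=\ln5$, $\theta'(m)=25$ and $\theta''(m)=-50$. Therefore

$$625\,\Phi_{\theta\theta}(0,0)=g''+2g'=\frac{e^{-m}(2-m^2)}{m^3}<0.$$

The sum equals $\delta^3(\Phi_{\theta\theta}(0,0)+o(1))$, which is negative for small $\delta$.

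(c) Give alternative 1 the weight $w$, give three others the weight $w(1-w^{-1/3})$, and let $w\to\infty$. In a menu with alternative 1 and $r$ others, $\bar f_1\ge m/4\to\infty$, so $m=\ln w+o(1)$. For each other member $j$,

$$e^{-\bar f_j}=w^{-1/3}+(1-w^{-1/3})e^{-\bar f_1}.$$

Hence $P_j=\min(1/3,P_1)+o(1)$. Since $P_1+rP_j=1$, we get $p_r\to\min(1/3,1/(r+1))$. Thus $p_1-2p_2+p_3\to-1/12$. QED.

## *Appendix B: The critical constant*

Let $m=x+\mathrm iy$ be complex, and write

$$z=me^m,\qquad q=e^{-m},\qquad\Psi_k=z+k(1-q)\quad(k\in\mathbb R).$$

When $z$ is the independent variable, we take $\operatorname{Re}z>-1/e$ and $m=W(z)$, the principal branch of Lambert's function. It satisfies $\operatorname{Re}W\ge-1$ (Corless et al., 1996).

Kalugin et al. (2012) show that $q=W(z)/z$ is a Stieltjes function: it equals $\int r(r+z)^{-1}\nu(dr)$ for a probability measure $\nu$ on $[1/e,\infty)$. Thus

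$$q(z)=Ee^{-zY},\qquad(B1)$$

where $Y>0$ is a mixture of exponential variables and so has a density.

Define

$$\langle\Theta\rangle_\gamma=\frac1{2\pi\mathrm i}\int_{\gamma-\mathrm i\infty}^{\gamma+\mathrm i\infty}\Theta\,\frac{dz}{z^2},\qquad I(s,k)=\langle e^{s\Psi_k}\rangle_1.$$

Recall that $\langle e^{\theta z}\rangle_\gamma=[\theta]_+$ for $\gamma>0$ and real $\theta$. This appendix determines the sign of $I$.

For $\eta\in[1.15,1.16]$, let $\Gamma_\eta$ be the following contour in the $m$-plane. Its upper half is the polygonal path through

$$-1,\quad-1+\mathrm i\eta,\quad1+\mathrm i\eta,\quad1+\mathrm i\pi,\quad+\infty+\mathrm i\pi,$$

and its lower half is the mirror image. Orient it as the boundary of the region $\Omega$ that contains $0$.

**Lemma 1:**

(a) On $\Gamma_\eta$, $|z|\ge1/e$ and $\operatorname{Re}z\le-\delta|z|$ for some $\delta>0$. Also $\int_{\Gamma_\eta}|d(1/z)|<3\pi$.

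(b) Let $\gamma>0$ and $D=\{m\in\bar\Omega:\operatorname{Re}z\le\gamma\}$. Let $\Theta$ and $h$ be holomorphic near $D$, with $\Theta$, $h$ and $dh/dm$ bounded on $D$ and $h(0)=1$. Then

$$-\frac1{2\pi\mathrm i}\int_{z=\gamma-\mathrm i\infty}^{\gamma+\mathrm i\infty}\Theta\,d(h/z)=\Theta'(0)+\frac1{2\pi\mathrm i}\int_{\Gamma_\eta}\Theta\,d(h/z).\qquad(B2)$$

**Proof:** (a) On the contour $|m|\ge1$ and $x\ge-1$. The quantity $\operatorname{Re}z=e^x(x\cos y-y\sin y)$ is negative on each piece, because $\eta\tan\eta>2.5$. Moreover $\operatorname{Re}z/|z|\to-1$ at infinity. This proves the first two claims.

Next, $|d(1/z)|=|1+m|\,|m|^{-2}e^{-x}|dm|$. For $y\ge1.15$, the point $1/m$ lies in the disk with center $-\mathrm i/2.3$ and radius $1/2.3$, so $|1+1/m|<1.53$. Also $e^{-x}/(x^2+\eta^2)$ is decreasing in $x$. These facts give the following bounds on the upper half.

| Piece | Bound on the integral |
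|---|---|
| $x=-1$ | $\frac e2\ln(1+\eta^2)<1.16$ |
| $y=\eta,\ x\le0$ | $e/\sqrt{1+\eta^2}<1.79$ |
| $y=\eta,\ x\ge0$ | $1.53(1-e^{-1})/\eta<0.85$ |
| $x=1$ | $1.53e^{-1}\ln(\pi/\eta)<0.57$ |
| $y=\pi$ | $1.53/(\pi e)<0.18$ |

The total is less than $4.55<3\pi/2$.

(b) A point of $\Omega$ with $\operatorname{Re}z>0$ has $x>0$ and $|y|<\pi/2$, so it lies in the range of $W$. Conversely, the image under $W$ of the right half-plane is connected, meets $\Omega$ and avoids $\Gamma_\eta$, so it lies in $\Omega$. Hence $D$ is bounded by $\Gamma_\eta$ and $W(\gamma+\mathrm i\mathbb R)$.

The integrand is $O(e^{-x})$ at infinity. Its only pole in $D$ is $m=0$, with residue $-\Theta'(0)$. The residue theorem gives (B2). QED.

Since $dz/dm=1$ at zero, $\Theta'(0)$ is the same in either variable. Taking $h=1$ gives

$$I(s,k)=s(1+k)+\frac1{2\pi\mathrm i}\int_{\Gamma_\eta}e^{s\Psi_k}\,d(1/z).\qquad(B3)$$

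**Lemma 2:** Let $\eta\in[\eta_*,1.16]$, $k=k_\eta$ and $m_\eta=x_\eta+\mathrm i\eta$. The maximum of $H=\operatorname{Re}\Psi_k$ on $\Gamma_\eta$ is attained only at $m_\eta$ and its conjugate. It is zero if $\eta=\eta_*$ and positive otherwise. At $m_\eta$, with derivatives taken in $m$,

$$\Psi_k'=0,\qquad\operatorname{Re}\Psi_k''<0,\qquad\operatorname{Im}\Psi_k>0.$$

**Proof:** In this range $0<x_\eta<0.08$ and $k<1.9$. Put $\rho=\eta/\sin2\eta>1/2$. Then $1+m_\eta=-\rho e^{-2\mathrm i\eta}$, so $\Psi_k'=(1+m)e^m+ke^{-m}$ vanishes at $m_\eta$. There $\Psi_k=k+(2m+1)e^m$, which gives

$$H=\rho e^{x_\eta}\big[e^{x_\eta}-(2+1/\rho)\cos\eta\big],\qquad\operatorname{Im}\Psi_k=(2\rho-1)e^{x_\eta}\sin\eta.$$

Together with (5), this yields the stated signs of $H(m_\eta)$ and $\operatorname{Im}\Psi_k(m_\eta)$.

On the segment $y=\eta$,

$$H_x=e^x\cos\eta\,\big[x+1-\eta\tan\eta+ke^{-2x}\big].$$

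The bracket is strictly convex and vanishes at $x_\eta$. It is negative at $x=1$, because $2+1.9e^{-2}<2.5$. So it is positive on $[-1,x_\eta)$, is negative on $(x_\eta,1]$, and has negative derivative at $x_\eta$. Thus $m_\eta$ is the unique maximum on this segment, and $\operatorname{Re}\Psi_k''=H_{xx}<0$ there.

On the vertical segments,

$$H_y=e^x\sin y\,\big[ke^{-2x}-x-1-y\cot y\big].$$

This bracket is strictly increasing for $0<y<\pi$, so maxima occur only at endpoints. Finally, $H(-1)=-e^{-1}+k(1-e)<0$, and on the ray $y=\pi$ we have $H\le-e+1.9(1+e^{-1})<0$. QED.

Since $\Psi_k$ is affine in $k$, Lemma 2 implies

$$\operatorname{Re}\Psi_k\le(1-k/\kappa_*)\operatorname{Re}z\quad\text{on }\Gamma_{\eta_*},\qquad0\le k\le\kappa_*.\qquad(B4)$$

**Lemma 3:** If $k\le\kappa_*$, then $I(s,k)>0$ for all $s>0$. If $\kappa_*<k\le k_{1.16}$, then $I(s,k)<0$ for some $s>0$.

**Proof:** Let $Y_1,Y_2,\ldots$ be independent copies of $Y$. Expanding $e^{-skq}$ and using (B1),

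$$I(s,k)=e^{sk}\sum_{n\ge0}\frac{(-sk)^n}{n!}\,E[s-Y_1-\cdots-Y_n]_+.$$

This is positive if $k\le0$. If $0<sk\le1$, the series alternates with strictly decreasing terms, so it is again positive.

If $sk>1$ and $k\le\kappa_*<2$, then $s(1+k)>1+1/k>3/2$. By (B4) and Lemma 1(a), the other term in (B3) has modulus less than $3/2$. This proves the first claim.

Now let $k=k_\eta$ with $\eta>\eta_*$. By Lemma 2, the saddle-point method (Olver, 1974, Ch. 4) applies to (B3) at the two conjugate maxima, where $d(1/z)/dm\ne0$. Write $\Psi_k(m_\eta)=\alpha+\mathrm i\omega$, with $\alpha,\omega>0$. As $s\to\infty$,

$$I(s,k)=s(1+k)+s^{-1/2}e^{\alpha s}\big(C\cos(\omega s+\theta)+o(1)\big)$$

for constants $C>0$ and $\theta$. This takes negative values. QED.

## *Appendix C: Block–Marschak sums as contour integrals*

The method here is Lagrange inversion in its classical residue form (Whittaker & Watson, 1927, §7.3). Let $\epsilon=\max_iw_i$ be small. Implied constants in this appendix depend only on the error law.

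By (A2), on $\operatorname{Re}m\ge-2$,

$$v_i\equiv e^m\chi(w_iq)=w_i\big(c_1+\beta w_iq+O(\epsilon^2)\big).\qquad(C1)$$

Fix $o$, $A$ and $B$, with $b=|B|\ge1$. Let $t_i=1$ for $i\in A$, and let $t_j\in[0,1]$ for $j\in B$. With sums over $A\cup B$, define

$$V=\sum_it_iv_i,\qquad T=V(0),\qquad s=\frac bT,\qquad k_j=\beta\sum_it_iw_i(w_i-w_j),$$

$$r_j=\frac{v_j(0)}{v_j},\qquad R_j=\frac{T}{(V-z)r_j},\qquad R=\prod_{j\in B}R_j.$$

Note that $R_j(0)=1$. From (C1),

$$r_j=1+O(\epsilon),\qquad V=T(1+O(\epsilon)),\qquad k_j=O(\epsilon T),$$

$$Vr_j=T-k_j(1-q)+O(\epsilon^2T).\qquad(C2)$$

Put $h=v_o/v_o(0)$ and $a=h-z\,dh/dz$, so that $d(h/z)=-a\,dz/z^2$. Since $z\,d/dz=\frac m{1+m}\,d/dm$, we have $a=1+O(\epsilon)$ on $\operatorname{Re}z\ge0$. The same holds, with another constant, on each closed half-plane contained in $\operatorname{Re}z>-1/e$.

**Lemma 4:** Let $J(t)=\langle aR\rangle_\gamma$, with $0<\gamma<T/2$. Then

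$$K(o,A,B)=(b-1)!\,v_o(0)\int_{[0,1]^B}J(t)\prod_{j\in B}\frac{v_j(0)}{T}\,dt.\qquad(C3)$$

Moreover, if $b\epsilon\le1$, then

$$J=s\,(1+O(b\epsilon)).\qquad(C4)$$

**Proof:** Put $F=V-z$ and $G=v_o/z$. We may assume $|V-T|\le T/4$. By Rouché's theorem, $F$ has exactly one zero $z(t)$ in the right half-plane. It is simple and lies in $|z-T|<T/2$.

When $t$ is the indicator of a menu $S$, equation (A1) says $F=0$, and $P_o(S)=G(z(t))$. Hence $K$ is the integral over $[0,1]^B$ of $(-1)^b\partial_BG(z(t))$, where $\partial_B=\prod_{j\in B}\partial/\partial t_j$.

By the argument principle, $G(z(t))=\frac1{2\pi\mathrm i}\oint GF'/F\,dz$, over a circle that can be held fixed under small changes of $t$. We have $\partial(F'/F)/\partial t_j=(v_j/F)'$. Integrate by parts, and then differentiate in the other $b-1$ variables:

$$(-1)^b\partial_BG(z(t))=\frac{(b-1)!}{2\pi\mathrm i}\oint G'\prod_{j\in B}\frac{v_j}F\,dz.$$

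The integrand is $O(|z|^{-3})$ at infinity. So the circle can be opened into the line $\operatorname{Re}z=\gamma$, traversed downward. This proves (C3).

For (C4), take $\gamma=T/(4b)$. On this line $R=(1-z/T)^{-b}(1+O(b\epsilon))$, $|1-z/T|^{-b}\le4/3$ and $\int|dz|/|z|^2=4\pi s$. Closing the line to the left gives $\langle(1-z/T)^{-b}\rangle_\gamma=s$. QED.

## *Appendix D: The threshold*

Consider any sequence of data $(X,o,A,B,t)$ with $\epsilon\to0$ and $\epsilon\sum_iw_i\le M$. Constants may now depend on $M$. Then $\epsilon T$ and all the $k_j$ are bounded. Suppose that the average $\bar k=b^{-1}\sum_{j\in B}k_j$ tends to a limit $k$.

By (C2), on $\operatorname{Re}m\ge-2$,

$$T/R_j=T-\Psi_{k_j}+O\big(\epsilon(1+|z|)\big).\qquad(D1)$$

If $T\to\infty$, two further facts hold:

$$\Lambda\equiv s^{-1}\ln R\to\Psi_k\quad\text{locally uniformly on }\operatorname{Re}z>-1/e,\qquad(D2)$$

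$$\ln|R|\le s\big(\operatorname{Re}\Psi_k+o(1)\big)\quad\text{uniformly on }\operatorname{Re}z=\gamma,\qquad(D3)$$

the second for $\gamma$ in compact subsets of $(-1/e,\infty)$.

Statement (D2) follows by summing logarithms in (D1). For (D3), note that $\arg V=O(\epsilon)$, so $\operatorname{Re}V=|V|-O(\epsilon^2T)$. Therefore

$$T/|R_j|\ge(\operatorname{Re}V-\gamma)|r_j|\ge|Vr_j|-\gamma-O(\epsilon)\ge T-\operatorname{Re}\Psi_{k_j}-O(\epsilon).$$

Since $\operatorname{Re}\Psi_{k_j}$ is bounded on the line, summing logarithms gives (D3).

Dominated convergence on $\operatorname{Re}z=1$ now gives

$$J\to I(s_0,k)\qquad\text{if }T\to\infty\text{ and }s\to s_0\in(0,\infty).\qquad(D4)$$

**Proof of Theorem 2:** Suppose the theorem is false. By Falmagne's theorem and (C3), there is a sequence of data as above with $J\le0$ and all $k_j\le\kappa(X)\le\bar\kappa$. Pass to a subsequence along which $\bar k\to k\le\bar\kappa$, and $s$ and $b\epsilon$ converge in $[0,\infty]$. We show that $J>0$ eventually, in each of four exhaustive cases.

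*Case 1: $b\epsilon\to0$.* Apply (C4).

*Case 2: $b\epsilon$ is bounded away from zero and $s$ is bounded.* Then $T=b/s\to\infty$, and $s=b\epsilon/(\epsilon T)$ is bounded away from zero. Apply (D4) and Lemma 3.

*Case 3: $s\to\infty$ and $k\ge0$.* Work on $\Gamma_{\eta_*}$. Put $d_j=(k_j-\bar k)\operatorname{Re}(1-q)/T$. These numbers are $O(\epsilon)$ and sum to zero.

Since $k<\kappa_*$, Lemma 1(a) and (B4) give $\operatorname{Re}\Psi_k\le-\delta|z|$ for some $\delta>0$. This absorbs the error in (D1) and the difference between $\bar k$ and $k$. Using also that $\epsilon T$ is bounded, we obtain constants $\delta_1,\delta_2>0$ such that

$$|R_j|^{-1}\ge\operatorname{Re}(1/R_j)\ge1+\delta_1/T-d_j\ge1+\delta_2\epsilon-d_j.$$

Hence $-\ln|R|\ge b(\delta_2\epsilon-O(\epsilon^2))\ge0$.

Apply (B2) with $\Theta=R$ and $\gamma<T/2$. Since $\int_{\Gamma_{\eta_*}}|d(h/z)|=O(1)$, we get $J=R'(0)+O(1)$. By (D1) and Cauchy's estimate, $R'(0)=s(1+\bar k+O(\epsilon))\to\infty$.

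*Case 4: $s\to\infty$ and $k<0$.* Since $k_j=O(\epsilon T)$, we have $T\to\infty$. Take derivatives in $z$. By (B1), $\Psi_k''>0$ on $(-1/e,\infty)$. Also $\Psi_k'=1-|k|e^{-2m}/(1+m)$ increases there from $-\infty$ to $1$, so it has a unique zero $z_*$. By (D2), $\Lambda$ has a real critical point $z_0\to z_*$, and $\Lambda''(z_0)\to\sigma^2>0$.

For any real $\gamma\to z_*$, there is $\delta>0$ such that eventually

$$|R(\gamma+\mathrm i\theta)|\le R(\gamma)\,e^{-\delta s\min(\theta^2,1)}\qquad\text{for all real }\theta.\qquad(D5)$$

For $|\theta|$ below a small fixed $\theta_0$, this follows from Taylor's formula for $\Lambda$, which is real on the real axis. For $|\theta|\ge\theta_0$ it follows from (D3), because the density of $Y$ gives $\sup_{|\theta|\ge\theta_0}|q(z_*+\mathrm i\theta)|<q(z_*)$.

Pass to a subsequence with $z_0\sqrt s\to\tau\in[-\infty,\infty]$.

If $\tau$ is finite, then $z_*=0$. Take $\gamma=s^{-1/2}$ and substitute $z=\zeta/\sqrt s$. Since $\Lambda(0)=0$, we have $R\to\exp(\sigma^2\zeta^2/2-\sigma^2\tau\zeta)$. By (D5) and dominated convergence,

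$$J/\sqrt s\to E[\sigma Z-\sigma^2\tau]_+>0,$$

where $Z$ is standard normal.

If $\tau$ is infinite, take the line through $z_0$ and substitute $z=z_0+\mathrm i\theta/\sqrt s$. Then $z_0^2/z^2$ tends to one and has modulus at most one. By (D5),

$$\langle aR\rangle_{z_0}=\frac{R(z_0)}{z_0^2\,\sigma\sqrt{2\pi s}}\,(1+o(1))>0.$$

For $z_0>0$ this quantity is $J$. For $z_0<0$, moving the line across the origin gives $J=\langle aR\rangle_{z_0}+s\Lambda'(0)$. The last term is positive because $\Lambda$ is strictly convex on $[z_0,0]$.

Every case contradicts $J\le0$. QED.

**Proof of Theorem 3:** The utilities are not all equal, so $\kappa(X_0)>0$. The replicated set has dispersion $ne^{2u}\kappa(X_0)$, and $\epsilon\sum_iw_i=O(ne^{2u})$. Theorem 2 therefore gives $\liminf n(u)e^{2u}\kappa(X_0)\ge\kappa_*$.

For the converse, fix $k\in(\kappa_*,k_{1.16}]$. By Lemma 3, choose $s_0$ with $I(s_0,k)<0$. Let $n=\lceil ke^{-2u}/\kappa(X_0)\rceil$, and let $j$ attain the maximum in (4) for $X_0$.

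Let $A$ consist of all copies of the alternatives $i$ with $\beta(w_i-w_j)>0$, and choose any $o\in A$. The number $T_A=\sum_{i\in A}v_i(0)$ is of exact order $e^{-u}$. Let $B$ consist of $b=\lfloor s_0T_A\rfloor$ copies of $j$. This is possible because $b=o(n)$.

For every $t\in[0,1]^B$ we have $\bar k=ne^{2u}\kappa(X_0)\to k$ and $T=T_A+O(1)$. By (D4), $J(t)\to I(s_0,k)$ along every sequence of points $t$, and hence uniformly in $t$. By (C3), $K(o,A,B)<0$ for all sufficiently negative $u$. Letting $k$ decrease to $\kappa_*$ completes the proof. QED.

**Proof of Theorem 4:** Put $\beta_*=\beta$ if $\beta>0$, and $\beta_*=|\beta|/4$ if $\beta<0$. If all utilities are at most $u$, each term in (4) is at most $\beta_*e^{2u}$. So $\kappa(X)\le\beta_*|X|e^{2u}$ and $\epsilon\sum_iw_i\le|X|e^{2u}$. Theorem 2 gives $\liminf e^{2u}N(u)\ge\kappa_*/\beta_*$.

For the upper bound, apply Theorem 3 to the following set $X_0$ of $d\ge2$ alternatives.

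- If $\beta>0$, take $d-1$ weights equal to $1$ and one equal to $1/d$.
- If $\beta<0$, take $d-1$ weights equal to $1/2$ and one equal to $1$.

This gives $\limsup e^{2u}N(u)\le d\kappa_*/\kappa(X_0)$. In both cases $\kappa(X_0)/d\to\beta_*$ as $d\to\infty$.

Since $N$ is nonincreasing, it is finite everywhere. The last assertion follows from Theorem 1(a) and (b). QED.

**Proof of Theorem 5:** The constant in (C4) does not depend on the size of $X$. So there is $\delta>0$ such that, for all sufficiently negative $u$, every sum of order $b\le\delta e^{-u}$ is positive. The proof of Theorem 3, with $k$ fixed and a list $X_0$ whose largest utility is zero, gives a negative sum of order $O(e^{-u})$. QED.

## *References*

Block, H. D. & Marschak, J. (1960). "Random orderings and stochastic theories of responses". In I. Olkin et al. (eds.), *Contributions to Probability and Statistics*, Stanford University Press, 97–132.

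Corless, R. M., Gonnet, G. H., Hare, D. E. G., Jeffrey, D. J. & Knuth, D. E. (1996). "On the Lambert W function". Advances in Computational Mathematics 5, 329–359.

Falmagne, J.-C. (1978). "A representation theorem for finite random scale systems". Journal of Mathematical Psychology 18, 52–72.

Feng, G., Li, X. & Wang, Z. (2015). "Analysis of discrete choice models: a welfare-based framework". arXiv:1503.01854.

Fudenberg, D., Iijima, R. & Strzalecki, T. (2015). "Stochastic choice and revealed perturbed utility". Econometrica 83, 2371–2409.

Hofbauer, J. & Sandholm, W. H. (2002). "On the global convergence of stochastic fictitious play". Econometrica 70, 2265–2294.

Kalugin, G. A., Jeffrey, D. J., Corless, R. M. & Borwein, P. B. (2012). "Stieltjes and other integral representations for functions of Lambert W". Integral Transforms and Special Functions 23, 581–593.

Natarajan, K., Song, M. & Teo, C.-P. (2009). "Persistency model and its applications in choice modeling". Management Science 55, 453–469.

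Olver, F. W. J. (1974). *Asymptotics and Special Functions*. Academic Press.

Ruan, Y., Li, X., Murthy, K. & Natarajan, K. (2022). "A nonparametric approach with marginals for modeling consumer choice". arXiv:2208.06115.

Valdes-Edwards, G. & Valdes-Prieto, S. (2023). "Microfoundations of expected utility and response-time". arXiv preprint, February.

"When can entmax be sampled by additive score noise?" (2026). arXiv:2612.17151.

Whittaker, E. T. & Watson, G. N. (1927). *A Course of Modern Analysis*, fourth edition. Cambridge University Press.
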